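# The Price of Escaping Local Optima in Multi-agent Coverage Control: Tight Bounds on the Temporary Coverage Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boosting scheme drives a team of sensing agents out of a local optimum, and coverage may fall while it does so. We determine how far it must fall. Consider $N$ identical agents, each with detection probability at most $p$. As $N\to\infty$, the worst-case relative loss needed to reach a fraction $\alpha$ of the optimal coverage is exactly $\tau^2/(4p)$, where $\tau=\max\{0,1+p-1/\alpha\}$. The lower bound holds for every $N$, in a polygon with obstacles and uniform event density. It applies to all continuous motions, and hence to all boosting functions. Suppose next that the motion must be planned in polynomial time, with the optimum taken over a given finite set of sites. For $\alpha<(1-e^{-p})/p$, the exact loss is then $(e^{-\tau}-1+\tau)/p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is between 1.74 and 2 times the first value. Both matching upper bounds use a central planner.

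## I. Introduction

In coverage control, mobile agents position themselves to detect random events in a mission space. The objective is non-convex, and gradient ascent can stop at a poor arrangement. Leaving such an arrangement has a physical cost, because events continue to occur while the agents move. An operator therefore cares about (i) the coverage eventually attained, and (ii) the lowest coverage experienced on the way. This paper finds the exact worst-case relation between the two for large teams of identical agents.

### A. Literature Review

The quality of the final arrangement is well understood. Greedy placement has guarantees based on submodularity [4]. For set systems with detection probability $p$, the worst arrangement that no single agent can improve has ratio $1/(1+p)$, as follows from [5, Cor. 1]. The best polynomial-time ratio is $(1-e^{-p})/p$ [6], which extends the threshold $1-1/e$ of [7]. These results place no constraint on the path. The transient guarantees of [8] concern the value after one round of best responses, rather than the loss from an existing deployment.

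The depth of a local optimum is a classical notion in simulated annealing [9]. The closest quantitative result is due to Ohsaka and Matsuoka [10]. They connect two given solutions of a monotone submodular problem by swaps while retaining half of the smaller value, or more if the curvature is small. They also give an instance where swaps within the two solutions retain at most $3/4$. Their model has no trade-off with the quality reached, and the destination is part of the input. Consistent submodular maximization [11], [12] also changes solutions gradually, but it limits the number of changes per arriving element.

### B. Background work

We use the coverage model of Zhong and Cassandras [2]. Boosting functions were introduced by Sun, Cassandras and Gokbayrak [3]. At an equilibrium, the agents follow a reweighted gradient for a while and then resume ordinary ascent. Welikala and Cassandras [1] made this procedure distributed, proposed a variable step size to secure its convergence, and designed two boosting function families for spaces with obstacles. Their evidence on the quality of the resulting optima is experimental. This leaves open how much better boosting functions could guarantee, and at what cost during the boosting stage.

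### C. Contributions

For $0<p\le1$ and $0<\alpha\le1$, define

$$
\tau=\max\Big\{0,\,1+p-\frac1\alpha\Big\},\qquad
D_1(\alpha)=\frac{\tau^2}{4p},\qquad
D_2(\alpha)=\frac{e^{-\tau}-1+\tau}{p}, \tag{1}
$$

and let $\alpha_p=(1-e^{-p})/p$. For identical agents with detection probability at most $p$, we prove the following.

(i) Some local optima of ratio below $\alpha$ cannot be improved at all with a given loss tolerance below $D_1(\alpha)$ (Theorem 1). A loss of $D_1(\alpha)+o(1)$, as $N\to\infty$, always suffices to reach ratio $\alpha$ (Theorem 3).

(ii) For polynomial-time planning over a finite set of sites, the threshold for $\alpha<\alpha_p$ is $D_2(\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 2 and 4). Between the two thresholds, a good arrangement is easy to compute and a safe route to a good arrangement exists, but finding such a route is NP-hard.

(iii) Under the smoothness hypotheses of [1], its step size makes the sum of the local objectives nondecreasing, whatever the boosting function. No scheme with this invariant guarantees a positive ratio on all polygons (Propositions 1 and 2).

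**Table I.** Exact asymptotic loss for $p=1$.

| Target ratio $\alpha$ | 0.5 | 0.55 | 0.6 | $\to1-1/e$ | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Unrestricted, $D_1$ | 0 | 0.83% | 2.78% | 4.37% | 11.1% | 25% |
| Polynomial time, $D_2$ | 0 | 1.56% | 4.99% | 7.64% | NP-hard | NP-hard |

Several ingredients are borrowed. Crossing families of rows and columns are the standard bad examples for swap algorithms (cf. [10], [13]). Encoding set systems by visibility is standard for art gallery problems [14]. Concavity of Poisson rounding for coverage appears in [15], and [12] uses it to protect intermediate solutions in expectation. Serving several submodular objectives with one fractional solution follows [16].

### D. Organization

Section II gives the model. Section III proves the lower bounds, and Section IV constructs schemes that match them. Section V concludes.

## II. Problem formulation

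### A. Coverage model

The feasible space $F\subset\mathbb R^2$ is a compact connected polygonal region, possibly with obstacles. The event density $R\ge0$ is integrable. There are $N$ identical point agents. An agent at $s$ detects an event at $x$ with probability $\hat p(x,s)\in[0,p]$. We write $q=1-p$, with $0^0=1$. The coverage of a state $\mathbf s\in F^N$, or of any finite multiset of positions, is

$$
H(\mathbf s)=\int_F R(x)\Big[1-\prod_i\big(1-\hat p(x,s_i)\big)\Big]dx .
$$

Let $H^*=\sup_{F^N}H$. The local objective of agent $i$ is its marginal contribution,

$$
H_i(\mathbf s)=\int_F R(x)\,\hat p(x,s_i)\prod_{j\ne i}\big(1-\hat p(x,s_j)\big)dx . \tag{2}
$$

Marginal contributions are nonnegative and do not grow when agents are added, so $H$ is monotone and submodular. The sum $U=\sum_iH_i$ measures the events detected by exactly one agent. Hence $U\le H$.

An instance is *flat* if $R$ is constant on $F$, and $\hat p(x,s)$ equals $p$ when the segment from $s$ to $x$ lies in $F$ and $0$ otherwise. Our lower bounds use flat instances. Remark 1 extends the two lower-bound theorems to decaying sensors.

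### B. Safe trajectories and planners

A *trajectory* is a continuous path in $F^N$. Any boosting scheme executed by moving agents produces one. A trajectory starting at $\mathbf s^0$ is *$\varepsilon$-safe* if $H\ge(1-\varepsilon)H(\mathbf s^0)$ all along it.

For computational statements, $p$ is a fixed rational number. The input includes $\mathbf s^0$ and a finite set of sites $X\subset F$ containing its positions. Let $H_X^*=\max_{X^N}H$. An *$(\alpha,\varepsilon)$-planner* outputs, with probability at least $2/3$, an $\varepsilon$-safe trajectory from $\mathbf s^0$ whose final coverage is at least $\alpha H_X^*$. The trajectory may pass through and end at any points of $F$.

In general instances, integrals over $F$ are supplied by an oracle. In flat instances with rational data, no oracle is needed: the integrals are sums over the polynomially many cells formed by overlaying visibility polygons.

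### C. Two coverage profiles

Let $\psi_1(t)=1-pt$ and $\psi_2(t)=e^{-pt}$. For $\kappa\in\{1,2\}$ and $t\in[0,1]$, define

$$
f_\kappa(t,g)=\frac{1-\psi_\kappa(t)}{p}+g(1-t)\psi_\kappa(t). \tag{3}
$$

This will be the normalized coverage after a fraction $t$ of the agents has left an arrangement of ratio $g$.

**Lemma 1.** Let $0<g\le1$, $t_1^*=\tau(g)/(2p)$ and $t_2^*=\tau(g)/p$. The function $f_\kappa(\cdot,g)$ starts at $g$, decreases on $[0,t^*_\kappa]$ and increases on $[t^*_\kappa,1]$. Its minimum is $g(1-D_\kappa(g))$. Each $D_\kappa$ is continuous and nondecreasing.

*Proof:* With $\tilde\tau=1+p-1/g$, the derivatives in $t$ are

$$
f_1'=g(2pt-\tilde\tau),\qquad f_2'=ge^{-pt}(pt-\tilde\tau).
$$

If $\tilde\tau\le0$, the minimum is $g$. Otherwise $\tilde\tau=\tau$, and $f_1/g=1-\tau t+pt^2$ has minimum $1-\tau^2/(4p)$. Also $pg(1-t_2^*)=1-g$, so

$$
f_2(t_2^*,g)/g=(1/g-e^{-\tau})/p=1-D_2(g).
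$$

The last claim follows from (1). ∎

## III. Lower bounds for all boosting schemes

### A. Realizing a set system as a mission space

Agents can stop anywhere, so we need a polygon in which every point, apart from those near designated sites, is almost worthless. The *mass* of a region is the integral of $R$ over it. Planar coordinates are $(u,v)$.

**Lemma 2.** Let $A_1,\dots,A_\nu$ cover $E=\{1,\dots,r\}$. Let the rational weights $w_a>0$, $a\in E$, sum to one, and let $\eta\in(0,1)$ be rational. In polynomial time one can construct a flat instance with disjoint regions $C_a$ of mass $w_a$, and remaining mass at most $\eta$, such that:

1. The site $(j,0)$ sees all of $C_a$ for every $a\in A_j$.
2. If $(u,v)\in F$ sees parts of at least three regions, then there is a $j$ with $|u-j|\le1/4$ such that every region $C_a$ it sees has $a\in A_j$.

*Proof:* Set

$$
b_a=(3\nu)^a,\quad B=b_r,\quad \rho=\frac1{8B},\quad L_0=50B^2,\quad L=\frac{1+rL_0}{\eta},
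$$

and let $\lambda_a(u,v)=u-b_av$. Call $\{0\le\lambda_a\le\nu+1\}$ the *band* of $a$. Distinct slopes differ by more than $\nu+1$, so the bands are disjoint at heights $v\ge1$. Let $F$ be the union of:

- the base $[0,\nu+1]\times[-1,0]$;
- a channel $\{|\lambda_a-j|\le\rho,\ 0\le v\le2\}$ for each pair with $a\in A_j$;
- a corridor $\{0\le\lambda_a\le\nu+1,\ 2\le v\le L_0+w_aL\}$ for each $a$.

This region is connected, and its holes are the obstacles. Let $C_a$ be the part of corridor $a$ with $v\ge L_0$, and let $R=1/((\nu+1)L)$. Then $C_a$ has mass $w_a$. Each channel lies in its band, so the remaining mass is at most $(1+rL_0)/L=\eta$.

Consider a segment from a point $s\in F$ of height below $1$ to a point of $C_a$. We have $\lambda_a(s)\in[-B,\nu+1+B]$. Thus $\lambda_a$ changes by at most $2B$ along the segment, over a height of at least $48B^2$. The part of the segment with $v\le2$ spans a height of at most $3$. Therefore

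$$
\lambda_a\text{ varies by at most }\rho\text{ on the part with }v\le2. \tag{4}
$$

If $s=(j,0)$ and $a\in A_j$, this part lies in a channel. The rest lies in the convex corridor. This proves property 1.

Now let $s=(u,v)$ see a point of $C_a$. The part of the sight line at height at least $1$ is connected, so it stays in the band of $a$. If $v\ge1$, then $s$ lies in that band and sees no other region. If $v<1$, the sight line crosses height $1$ in a channel of $a$. By (4), there is an index $j_a$ with

$$
a\in A_{j_a},\qquad |u-b_av-j_a|\le2\rho. \tag{5}
$$

Suppose that $s$ sees three regions, with slopes $b<b'<b''$ and indices $j,j',j''$. By (5), the integer

$$
(b'-b)(j''-j)-(b''-b)(j'-j)
$$

has absolute value at most $4\rho B<1$, so it is zero. Since $b''-b>\nu(b'-b)$ and $|j''-j|<\nu$, we get $j'=j$, and then $j''=j$. Hence all regions seen from $s$ share one index $j$. Finally, (5) gives $b|v|\le(b'-b)|v|\le4\rho$, so $|u-j|\le6\rho\le1/4$. ∎

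An agent as in property 2 is said to be *docked* at $j$. Every other agent sees at most two regions. If $c_a$ counts the agents docked at sites $j$ with $a\in A_j$, then

$$
H(\mathbf s)\le1-\sum_aw_aq^{c_a}+2N\max_aw_a+\eta. \tag{6}
$$

### B. The trap

Let sets $T_1,\dots,T_J$ cover a finite set $Y$. Fix rational $g,\eta\in(0,1)$ and put $K=\lceil2N/\eta\rceil\ge3$. Take

$$
E=Y\times\{0,1,\dots,N\}\times\{1,\dots,K\},
$$

and call the second coordinate the *row*. Spread weight $1-g$ uniformly over row $0$, and weight $g/N$ uniformly over each other row. There are two kinds of sites:

- *Old sites:* for $1\le i\le N$, the set $A_i$ is row $i$.
- *New sites:* for $1\le j\le J$, the set $A_{N+j}$ consists of all elements whose first coordinate is in $T_j$.

The *trap* is the instance given by Lemma 2, with $X$ the set of all sites. Let $\mathbf s^{\rm old}$ place one agent at each old site. These agents see disjoint families of regions, so

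$$
H(\mathbf s^{\rm old})\ge U(\mathbf s^{\rm old})\ge pg. \tag{7}
$$

If $N$ of the sets $T_j$ cover $Y$, then $H^*\ge H_X^*\ge p$.

To measure progress, let $\chi(u)$ be $0$ for $u\le N+1/4$, be $1$ for $u\ge N+3/4$, and be linear in between. Define

$$
\phi(\mathbf s)=\frac1N\sum_i\chi(u_i),
$$

where $u_i$ is the abscissa of agent $i$. This function is continuous, and $\phi(\mathbf s^{\rm old})=0$.

**Lemma 3.** Let $\zeta\ge0$. Suppose that every list of $\ell\le N$ sets $T_j$, with repetitions allowed, satisfies

$$
\frac1{|Y|}\sum_{z\in Y}q^{c(z)}\ge\psi_\kappa(\ell/N)-\zeta, \tag{8}
$$

where $c(z)$ counts the listed sets containing $z$. Then every state of the trap satisfies

$$
H(\mathbf s)\le p\,f_\kappa(\phi(\mathbf s),g)+\zeta+2\eta. \tag{9}
$$

*Proof:* Write $t=\phi(\mathbf s)$. At most $Nt$ agents are docked at new sites, and they determine a list with counts $c(z)$. If $n_i$ agents are docked at old site $i$, then $\sum_in_i\le N(1-t)$. The product structure of the weights gives

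$$
\sum_aw_aq^{c_a}=\Big(\frac1{|Y|}\sum_zq^{c(z)}\Big)\Big(1-g+\frac gN\sum_iq^{n_i}\Big).
$$

The first factor is nonnegative and at least $\psi_\kappa(t)-\zeta$. Since $q^{n_i}\ge1-pn_i$, the second is at least $1-pg(1-t)\in[0,1]$. Hence the product is at least

$$
\psi_\kappa(t)\big(1-pg(1-t)\big)-\zeta=1-pf_\kappa(t,g)-\zeta .
$$

Now apply (6) with $\max_aw_a\le1/K$. ∎

### C. The geometric barrier

**Theorem 1.** Let $0\le\varepsilon<D_1(\alpha)$. For every $N\ge1$ there is a flat instance with a local maximum $\mathbf s^0$ such that $H(\mathbf s^0)<\alpha H^*$ and no $\varepsilon$-safe trajectory from $\mathbf s^0$ reaches a higher coverage.

*Proof:* Choose a rational $g<\alpha$ with $D_1(g)>\varepsilon$. Then choose $\eta$ with

$$
3\eta<\min\{pg(D_1(g)-\varepsilon),\ p(\alpha-g)\}. \tag{10}
$$

Build the trap with $Y=\{1,\dots,N\}$ and $T_j=\{j\}$. Then $H^*\ge p$. Since $q^c\ge1-pc$, condition (8) holds with $\kappa=1$ and $\zeta=0$. Lemmas 1 and 3 give

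$$
H\le pg+2\eta<p\alpha\ \text{ on }\{\phi\le t_1^*\},\qquad
H<(1-\varepsilon)pg\ \text{ on }\{\phi=t_1^*\}.
$$

Visibility in the closed set $F$ is a closed relation, so $H$ is upper semicontinuous by Fatou's lemma. Let $\mathbf s^0$ maximize $H$ on the compact set $\{\phi\le t_1^*\}$. By (7), $pg\le H(\mathbf s^0)<\alpha H^*$. In particular $\phi(\mathbf s^0)<t_1^*$, so $\mathbf s^0$ is a local maximum in $F^N$.

A trajectory to a better state must cross $\{\phi=t_1^*\}$. There its coverage is below $(1-\varepsilon)H(\mathbf s^0)$. ∎

### D. The computational barrier

In Theorem 1 the new sites do not overlap. We now hide a perfect family of new sites among many overlapping ones. We use Feige's theorem [7, proof of Thm. 5.3]. For every fixed $\zeta\in(0,1)$, given subsets of $Y$ and an integer $N$, it is NP-hard to distinguish:

- **Yes:** some $N$ of the sets cover $Y$.
- **No:** any $N$ of the sets leave at least a fraction $(1-\zeta)/e$ of $Y$ uncovered.

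Call the input *balanced* if some distribution on the sets covers each element with probability at least $1/N$. Every Yes input is balanced, and balance can be tested by linear programming. Inputs with bounded $N$ can be solved by enumeration. The problem therefore remains hard for balanced inputs with $N\ge N_0$, for any constant $N_0$.

**Lemma 4.** A balanced No input satisfies (8) with $\kappa=2$.

*Proof:* Suppose that $\ell\le N$ sets leave a fraction $\omega$ uncovered. Add $N-\ell$ independent sets drawn from the balancing distribution. The expected uncovered fraction is at most $\omega e^{-1+\ell/N}$, and it is at least $(1-\zeta)/e$. Thus $\omega\ge(1-\zeta)e^{-\ell/N}$.

Now retain each member of a list of $\ell$ sets independently with probability $p$, and let $\ell'$ be the number retained. The left side of (8) is the expected uncovered fraction. By the preceding bound and Jensen's inequality, it is at least

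$$
(1-\zeta)\,\mathbb E\,e^{-\ell'/N}\ge(1-\zeta)e^{-p\ell/N}\ge\psi_2(\ell/N)-\zeta.\qquad∎
$$

**Theorem 2.** Suppose that either (i) $\alpha\le\alpha_p$ and $0\le\varepsilon<D_2(\alpha)$, or (ii) $\alpha>\alpha_p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $(\alpha,\varepsilon)$-planner. This holds even for flat instances with $N\ge N_0$, for any constant $N_0$.

*Proof:* In case (i), choose a rational $g<\alpha$ with $D_2(g)>\varepsilon$. Choose $\zeta=\eta$ satisfying (10) with $D_2$ in place of $D_1$. Given a balanced input, build its trap and run the planner from $\mathbf s^{\rm old}$.

For a Yes input, $H_X^*\ge p$, so a successful run ends with $H\ge p\alpha$.

For a No input, Lemmas 1, 3 and 4 give $H<(1-\varepsilon)pg$ on $\{\phi=t_2^*\}$. By (7), an $\varepsilon$-safe trajectory never meets this set. It therefore ends with $\phi<t_2^*$, where $H\le pg+3\eta<p\alpha$.

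The final coverage can be computed in polynomial time. It distinguishes the two cases with probability at least $2/3$.

In case (ii), take $g=1/2<\alpha_p$ and $\zeta=\eta<p(\alpha-\alpha_p)/3$. By Lemma 1, $f_2(t,g)\le\max\{g,f_2(1,g)\}=\alpha_p$. Every state of a No instance thus has $H\le p\alpha_p+3\eta<p\alpha$, and the same reduction applies. ∎

Case (ii) is the polygonal form of the known hardness result of [6]. It is included to delimit the range of $\alpha$.

### E. Discussion

#### 1) Other sensors and other motions

**Remark 1.** Theorems 1 and 2 also hold for any fixed sensing radius and any continuous decreasing sensing function with value $p$ at distance zero, such as the exponential model of [1]. Shrink the trap and rescale $R$ to preserve masses. Once all visible detection probabilities are within $\xi$ of $p$, the objective differs from the flat one by at most $N\xi(1+\eta)$. The strict inequalities in the proofs absorb this error.

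**Remark 2.** The barriers persist when agents can jump. Suppose that up to $\beta N$ agents are relocated instantly at each step, so that $\phi$ changes by at most $\beta$. A sequence crossing $t_\kappa^*$ then has a state with $|\phi-t_\kappa^*|\le\beta$. Since $|f_\kappa'|\le1$ and $g>1/2$, Theorem 1 and Theorem 2(i) hold with $D_\kappa(\alpha)-2\beta$ in place of $D_\kappa(\alpha)$.

#### 2) The variable step size of [1]

Let $\bar B_i$ be the closed neighborhood of agent $i$ in a fixed undirected graph. Suppose that $H_j$ depends only on the agents in $\bar B_j$ and has a $K_{1j}$-Lipschitz gradient. For a normal or boosted direction $d_i\ne0$, the rule of [1, Lemma 4] moves agent $i$ by

$$
\Delta_i=\frac{d_i^T\sum_{j\in\bar B_i}\nabla_{s_i}H_j}{K_i\|d_i\|^2}\,d_i,\qquad K_i=\sum_{j\in\bar B_i}K_{1j}. \tag{11}
$$

Set $\Delta_i=0$ if $d_i=0$.

**Proposition 1.** Under these hypotheses, $U(\mathbf s+\theta\Delta)\ge U(\mathbf s)$ for all $\theta\in[0,1]$, whatever the directions $d_i$.

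*Proof:* The sum in the numerator of (11) is $\nabla_{s_i}U$, so $\Delta_i^T\nabla_{s_i}U=K_i\|\Delta_i\|^2$. Apply the quadratic lower bound for Lipschitz gradients to each $H_j$, and sum over $j$. This gives

$$
U(\mathbf s+\theta\Delta)\ge U(\mathbf s)+\Big(\theta-\frac{\theta^2}2\Big)\sum_iK_i\|\Delta_i\|^2.\qquad∎
$$

The next result uses only this invariant. It does not assert that the trap satisfies the smoothness hypothesis.

**Proposition 2.** For all $N\ge1$ and $\alpha\in(0,1]$, there are a flat instance and a state $\mathbf s^0$ with the following property. Every trajectory from $\mathbf s^0$ that keeps $U\ge U(\mathbf s^0)$, or that is $0$-safe, has $H<\alpha H^*$ throughout.

*Proof:* Use the trap with $T_j=\{j\}$, a rational $g<\alpha$, and $2\eta<\min\{pg/N,\ p(\alpha-g)\}$. Start at $\mathbf s^{\rm old}$. By (7) and $H\ge U$, either hypothesis gives $H\ge pg$ throughout.

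While all abscissas are at most $N+1/2$, no agent is docked at a new site. If $n'$ agents are docked, (6) then gives $H\le pgn'/N+2\eta$. At the first time an abscissa equals $N+1/2$, we would have $n'\le N-1$ and hence $H<pg$. So no such time exists, and $H\le pg+2\eta<\alpha H^*$ throughout. ∎

## IV. Schemes that attain the bounds

Throughout this section, let

$$
m=\big\lceil N^{2/3}(\ln2N)^{1/3}\big\rceil,\quad n=N-m,\quad
\gamma=\sqrt{\frac{\ln2N}{2m}},\quad \delta_N=\frac{m+2}N+\gamma .
$$

Thus $\delta_N=O((\ln N/N)^{1/3})$, independently of the instance and of $p$. We may assume $\delta_N<1$, since otherwise Theorem 3 is trivial. Put $\sigma=(1-\gamma)(1-1/N)$, so that

$$
\sigma(n-1)/N\ge1-\delta_N. \tag{12}
$$

### A. An interpolation inequality

The following inequality shows that the overlap in the trap is the worst possible. It is the source of the exact dependence on $p$.

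**Lemma 5.** Let $a_i,c_i\in[0,p]$ and $0\le y\le t\le1$. Put $P_a=1-\prod_i(1-a_i)$ and $P_c=1-\prod_i(1-c_i)$. Then

$$
1-\prod_i\big(1-(1-t)a_i\big)\prod_i(1-yc_i)\ \ge\ yP_c+(1-t)(1-py)P_a. \tag{13}
$$

*Proof:* Both sides are affine in each $a_i$ and each $c_i$ separately, so we may take these numbers in $\{0,p\}$. Suppose that $j$ of the $a_i$ and $l$ of the $c_i$ equal $p$, and write $\bar t=1-t$. The left side is concave in $y$ and the right side is affine. It is therefore enough to check $y=0$ and $y=t$. Convexity of powers gives

$$
(1-p\bar t)^j\le t+\bar tq^j,\qquad (1-pt)^l\le\bar t+tq^l. \tag{14}
$$

The first of these is the case $y=0$. The case $y=t$ reads

$$
(1-p\bar t)^j(1-pt)^l\le Q(j,l):=pt\bar t+tq^l+\bar t(1-pt)q^j .
$$

When $j=0$ or $l=0$, this follows from (14), because $Q(0,l)=\bar t+tq^l$ and $Q(j,0)\ge t+\bar tq^j$. Moreover $Q(j,l)\le Q(0,0)=1$, so

$$
\begin{aligned}
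Q(j+1,l+1)&=p^2t\bar t+qQ(j,l)\\
&\ge(p^2t\bar t+q)\,Q(j,l)=(1-p\bar t)(1-pt)\,Q(j,l).
\end{aligned}
$$

Induction on $\min\{j,l\}$ completes the proof. ∎

### B. A relocation scheme

Since $\sum_iH_i\le H$, deleting the least useful of $k$ agents retains at least a fraction $(k-1)/k$ of the coverage. Repeating this deletion *thins* any state $\mathbf s$ to a multiset $S$ of $n$ positions with

$$
H(S)\ge(n/N)H(\mathbf s). \tag{15}
$$

Let $S=\{s_1,\dots,s_n\}$ be the thinning of $\mathbf s^0$. Call these $n$ agents *mobile* and the other $m$ agents *anchors*. The anchors ensure that no single mobile agent matters much. Each mobile agent $i$ is given a destination distribution $\pi_i$ on $X$.

**Algorithm 1.**

1. Choose a multiset $C$ of $m$ sites greedily. Start from the empty set, and always add a site of $X$ with the largest marginal coverage.
2. Each mobile agent independently draws a destination from $\pi_i$ and, independently of it, a uniform wave number in $\{1,\dots,N\}$.
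3. Move the anchors to $C$ while the mobile agents wait.
4. For $k=1,\dots,N$, move the agents of wave $k$ to their destinations while all others wait.

Any paths in $F$ may be used. Put $t_k=(k-1)/(N-1)$ and $c_i(x)=\mathbb E_{z\sim\pi_i}\hat p(x,z)$, and define

$$
\Psi(t)=\int_FR(x)\Big[1-\prod_{i=1}^n\big(1-(1-t)\hat p(x,s_i)\big)\big(1-tc_i(x)\big)\Big]dx .
$$

**Lemma 6.** On an event of probability at least $1/2$, Algorithm 1 keeps $H\ge\sigma\min_k\Psi(t_k)$ at all times and ends with $H\ge\sigma\Psi(1)$. This event can be tested before any agent moves.

*Proof:* During step 3, $H\ge H(S)=\Psi(t_1)$. Let $Z_k$ be the multiset of positions of the mobile agents that rest during wave $k$. Throughout that wave, including its endpoints, $H\ge H(C\cup Z_k)$.

We first bound the mean. Let $\theta=1-1/N$. Agent $i$ rests at $s_i$ with probability $\theta(1-t_k)$, and at its destination with probability $\theta t_k$. By independence,

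$$
\mathbb EH(Z_k)=\int_FR\Big[1-\prod_i\Big(1-\theta\big[(1-t_k)\hat p(x,s_i)+t_kc_i(x)\big]\Big)\Big]dx .
$$

As a function of $\theta\in[0,1]$, the integrand is concave and vanishes at zero. Also $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$. Hence

$$
M_k:=\mathbb EH(C\cup Z_k)\ge\mathbb EH(Z_k)\ge\theta\,\Psi(t_k). \tag{16}
$$

For concentration, we use the self-bounding inequality [17, Thm. 6.12]. Let $W\ge0$ be a function of independent variables, and let $W_i$ not depend on the $i$th variable. If $0\le W-W_i\le\mu$ and $\sum_i(W-W_i)\le W$, then

$$
\Pr(W<\mathbb EW-d)\le\exp\big(-d^2/(2\mu\,\mathbb EW)\big).
$$

Take $W=H(C\cup Z_k)-H(C)$, and obtain $W_i$ by omitting agent $i$. Greedy gains are nonincreasing, so every site has marginal coverage at most $\mu=H(C)/m$ relative to $C$. Submodularity then gives both hypotheses.

If $\mu\,\mathbb EW=0$, then $W=0$ almost surely and there is no deviation. Otherwise take $d=\gamma M_k$. Since $M_k^2=(H(C)+\mathbb EW)^2\ge4H(C)\,\mathbb EW$, we obtain

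$$
\Pr\big(H(C\cup Z_k)<(1-\gamma)M_k\big)\le e^{-2\gamma^2m}=\frac1{2N}.
$$

By (16) and a union bound, $H(C\cup Z_k)\ge\sigma\Psi(t_k)$ holds for all $k$ with probability at least $1/2$. These inequalities imply both claims, and they can be checked after step 2. ∎

### C. Unrestricted planning

**Theorem 3.** In any instance, let $\mathbf s^0,\mathbf s^1$ satisfy $H(\mathbf s^0)\le\alpha H(\mathbf s^1)$, where $0<\alpha\le1$. There is a $(D_1(\alpha)+\delta_N)$-safe trajectory from $\mathbf s^0$ to a relabeling of $\mathbf s^1$.

*Proof:* If $H(\mathbf s^0)=0$, every trajectory is safe. Otherwise let $g=H(\mathbf s^0)/H(\mathbf s^1)\le\alpha$. Let $X$ consist of the positions of both states. Thin $\mathbf s^1$ to $O=\{o_1,\dots,o_n\}$, and let $\pi_i$ be the point mass at $o_i$. Integrating (13) with $y=t$, and using (15) and Lemma 1, gives

$$
\begin{aligned}
\Psi(t)&\ge tH(O)+(1-t)(1-pt)H(S)\\
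&\ge\frac nNH(\mathbf s^1)f_1(t,g)\ \ge\ \frac nN\big(1-D_1(\alpha)\big)H(\mathbf s^0).
\end{aligned}
$$

By Lemma 6 and (12), some run of Algorithm 1 is $(D_1(\alpha)+\delta_N)$-safe. Finally, move the anchors to the remaining positions of $\mathbf s^1$. During this move, $H\ge H(O)\ge(n/N)H(\mathbf s^0)$. ∎

If $H(\mathbf s^0)<\alpha H^*$, Theorem 3 applies to every optimal or sufficiently near-optimal $\mathbf s^1$. Together with Theorem 1, it shows that the best ratio that can be guaranteed with a fixed tolerance $0<\varepsilon\le p/4$ tends to

$$
\frac1{1+p-2\sqrt{p\varepsilon}}\qquad\text{as }N\to\infty .
$$

### D. Polynomial-time planning

One could compute an $\alpha_p$-approximate arrangement and then apply Theorem 3. This bounds the loss only by about $D_1(\alpha/\alpha_p)$, which tends to $p/4$ as $\alpha\to\alpha_p$. To attain $D_2$, we choose destinations that are good at every stage of the motion.

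**Theorem 4.** Let $\alpha<\alpha_p$ and $\varepsilon>D_2(\alpha)$. There is an $N_0$, depending only on $p,\alpha,\varepsilon$, such that instances with $N\ge N_0$ admit an $(\alpha,\varepsilon)$-planner that always succeeds and runs in expected polynomial time.

*Proof:* We may assume $H_X^*>0$. All mobile agents will use one distribution $\pi$ on $X$. Put $c_\pi(x)=\sum_z\pi_z\hat p(x,z)$ and

$$
G_\pi(t)=\int_FR(x)\Big[1-e^{-tnc_\pi(x)}\prod_i\big(1-(1-t)\hat p(x,s_i)\big)\Big]dx .
$$

Then $\Psi(t)\ge G_\pi(t)$, and $G_\pi(t)$ is concave in $\pi$. Let $y(t)=(1-e^{-pt})/p\in[t/2,t]$. The function

$$
V(\pi)=\min_{2\le k\le N}\frac{G_\pi(t_k)-(1-t_k)e^{-pt_k}H(S)}{y(t_k)} \tag{17}
$$

is also concave.

*The maximum of $V$ is large.* Thin an optimal state in $X^N$ to $O=\{o_1,\dots,o_n\}$, and let $\pi^*$ be the empirical distribution of $O$. For $c\in[0,p]$, convexity gives $e^{-tc}\le1-y(t)c$. Therefore

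$$
e^{-tnc_{\pi^*}(x)}\le\prod_i\big(1-y(t)\hat p(x,o_i)\big).
$$

Lemma 5 with $y=y(t)$ now yields, for every $t$,

$$
G_{\pi^*}(t)\ge y(t)H(O)+(1-t)e^{-pt}H(S).
$$

Thus $V(\pi^*)\ge H(O)\ge(n/N)H_X^*$.

*The maximum can be approximated.* Let $h=\max_{z\in X}H(\{z\})\le H_X^*$. Each partial derivative of each term in (17) lies in $[0,2Nh]$. For a concave function on this simplex with supergradients bounded by $\Lambda$ in the maximum norm, $T$ steps of entropic mirror ascent give error at most $\Lambda\sqrt{2\ln|X|/T}$ [18]. Hence $O(N^4\ln|X|)$ steps give error at most $h/N$. They produce a distribution $\pi$ with $V(\pi)\ge\frac{n-1}NH_X^*$.

Put $g=H(\mathbf s^0)/H_X^*$. By (12), (15) and (17), this distribution satisfies

$$
\sigma\Psi(t_k)\ge(1-\delta_N)H_X^*\,f_2(t_k,g),\qquad k=1,\dots,N. \tag{18}
$$

For $k=1$, this follows directly from $\Psi(0)=H(S)$.

*The planner.* Choose $N_0$ so that $\delta_N<\varepsilon-D_2(\alpha)$ and $(1-\delta_N)\alpha_p>\alpha$ for all $N\ge N_0$. Test whether

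$$
\sigma\min_k\Psi(t_k)\ge(1-\varepsilon)H(\mathbf s^0).
$$

If so, repeat the draws of Algorithm 1 until the event of Lemma 6 occurs, and output that trajectory. This takes at most two attempts in expectation. The trajectory is $\varepsilon$-safe. Since $f_2(1,g)=\alpha_p$, (18) shows that it ends with $H\ge\alpha H_X^*$.

If not, output the constant trajectory. By (18) and Lemma 1, the test passes whenever $g\le\alpha$. A failed test therefore means that $\mathbf s^0$ already meets the target. ∎

**Remark 3.** Up to the factor $tn$, the derivative $\partial G_\pi(t)/\partial\pi_z$ is the local objective (2) of an agent at $z$, with the product over the other agents replaced by

$$
e^{-tnc_\pi(x)}\prod_i\big(1-(1-t)\hat p(x,s_i)\big).
$$

This reweighting plays the role of a boosting function. It discounts the coverage that is about to leave and accounts for the coverage that is about to arrive.

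**Remark 4.** For $1/(1+p)<\alpha<\alpha_p$, we have $0<\tau<1-p/(e^p-1)<0.4181$. The ratio

$$
D_2/D_1=4\int_0^1(1-\theta)e^{-\theta\tau}\,d\theta
$$

decreases in $\tau$, and on this range it lies between $1.74$ and $2$.

## V. Conclusion

For large teams of identical agents, the guarantee of any boosting scheme is limited by the coverage it may give up while moving. With no loss, no positive ratio can be guaranteed. A vanishing loss permits ratio $1/(1+p)$. Larger ratios cost exactly $D_1(\alpha)$. For $\alpha<\alpha_p$, they cost exactly $D_2(\alpha)$ in polynomial time over a finite set of sites, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The lower bounds cover distributed schemes, but the matching schemes plan centrally with a known map. It remains open whether neighborhood information alone can attain $D_2$. The traps also use very thin passages, so mission spaces with bounded geometry may admit smaller losses.
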